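# CRITICAL BRANCHING OF SAMPLED SCENARIO TREES FOR TIME-CONSISTENT EXTENSIONS OF AVaR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recursive extension of average value-at-risk (AVaR) at level $\alpha$ is a worst-case value unless nodes have more than $1/\alpha$ equiprobable children. We ask how many children are needed if the scenario tree is sampled. Losses are integrable, stagewise independent, and drawn independently at every node, and the branching exceeds $1/\alpha$ by a fixed factor. We determine the expected risk premium on such a tree up to constants that depend neither on the horizon nor on the distributions. With $b$ children per node, the governing exponent is $p=\log b/\log(\alpha b)$. The risk of a final loss $Y$ stays bounded over long horizons if and only if $\int_0^\infty \mathbf P[Y>x]^{1/p}dx<\infty$. The risk per period of accumulated copies of $Y$ stays bounded if and only if $Y^+$ has a finite $p$th moment. Pareto losses of index $a>1$ therefore require $b>\alpha^{-a/(a-1)}$. For intermediate values that are Gaussian, or Pareto with $a>p$, sampling acts like an extension of the horizon from $T$ to $T^p$.

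**Key words.** average value-at-risk, time consistency, scenario tree, conditional sampling, heavy tails

**AMS subject classifications.** 90C15, 91G70, 60F25

## 1. Introduction.

A risk-adjusted value assigns a number to an uncertain profit, such that larger is better. Average value-at-risk (AVaR) at level $\alpha$ is the mean of the worst $\alpha$-fraction of outcomes. For a loss $Y$ we write $\mathrm{CVaR}^\alpha[Y]=-\mathrm{AVaR}^\alpha[-Y]$ [14]. Applying AVaR backward, one step at a time, gives a time-consistent risk-adjusted value of a final value or of a value process [1]. Densing [6] wrote this recursion as a linear program on a scenario tree and used it as a constraint in mean-risk optimization.

The tree must not be too thin. With $b\le 1/\alpha$ equiprobable children per node, the recursion returns the worst value in the tree. It is noted in [6, sect. 5] that transition probabilities below $\alpha$ avoid this, which suggests the rule $b>1/\alpha$. Trees are often generated by conditional sampling, with fresh draws at every node [2, 17]. We ask whether this rule then keeps the risk-adjusted value under control over long horizons, and which rule is correct otherwise.

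A simple count shows the difficulty. Among $b^T$ Pareto losses of index $a$, the largest is of order $b^{T/a}$. The recursion sees the whole sample and can give this scenario the weight $(\alpha b)^{-T}$. The product grows exponentially if $b<\alpha^{-a/(a-1)}$. For $\alpha=5\%$ and $a=2$, this threshold is 400 children instead of 20.

Our main result shows that effects of this kind, summed over the stages, account for the entire expected risk premium up to a constant factor. It holds for arbitrary stagewise independent integrable losses, provided that the branching exceeds $1/\alpha$ by a fixed factor. For $b$ children per node and a fixed loss distribution, let

$$p=\frac{\log b}{\log(\alpha b)}>1. \tag{1.1}$$

Over long horizons, the sampled tree then replaces AVaR, up to constant factors in the premium, by one of three known risk measures:

- for a final value, the proportional hazards premium of index $p$ [19];
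- for accumulated cash flows, the upper semideviation of order $p$ per period [9];
- for intermediate values, the higher moment measure of order $p$ [11], if a moment of order above $p$ is finite.

The first two statements give necessary and sufficient tail conditions, and these conditions differ. Table 1 shows the Pareto case.

**Table 1.** *Order of the expected risk as $T\to\infty$ for $\mathbf P[Y>x]=x^{-a}$, $x\ge1$, with $a>1$, fixed $b>1/\alpha$, and $\theta=b^{1/a}/(\alpha b)$.*

| | Without sampling | $b>\alpha^{-a/(a-1)}$ | $b=\alpha^{-a/(a-1)}$ | $b<\alpha^{-a/(a-1)}$ |
|---|---|---|---|---|
| Final value | $1$ | $1$ | $T$ | $\theta^T$ |
| Cash flows | $T$ | $T$ | $T^{1+1/a}$ | $\theta^T$ |
| Intermediate values | $T^{1/a}$ | $T^{p/a}$ | $T^{1+1/a}$ | $\theta^T$ |

The classical results on conditional sampling fix the horizon and increase the branching [17, 18]. More recent work treats iterated CVaR with bounded rewards [5] and sampling estimators for general nested expectations [16]. Deterministic comparisons of nested and static risk measures are in [6, Prop. 6.2] and [10, 21]. For bounded losses, convergence of the sampled final value belongs to the laws of large numbers for hierarchical sequences [12, 20]. We know of no earlier two-sided estimate that is uniform in the horizon and the distributions, and of no earlier determination of the critical branching.

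Two ideas are borrowed. Large weights are grouped by the scale on which they occur, as for greedy lattice animals [3, 13]; Martin's sufficient condition in [13] has the same form as our condition for final values. The threshold argument for intermediate values follows the proof of the prophet inequality in [15].

In section 2 we state the main estimate. Its two halves are proved in sections 3 and 4. We then evaluate it for final values and cash flows (section 5) and for intermediate values (section 6), and we discuss the choice of the branching (section 7).

The symbols $\mathbf P$ and $\mathbf E$ refer to the sampling, whereas $\mathbb Q$ is a measure on the sampled tree. We write $f\asymp g$ if each side is at most a constant times the other, allowing both to be infinite.

## 2. Risk-adjusted values on sampled trees.

In this section, we recall the recursion of [1, 6] and state the main estimate.

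Let $\alpha\in(0,1)$ and $T\ge1$. The nodes at time $t$ form the set $\mathcal N_t$, and the root is $n_0$. Each $n\in\mathcal N_{t-1}$ has a set $\mathcal C(n)$ of $b_t$ equiprobable children. We write $n\preceq u$ if $u$ is $n$ or a descendant of $n$. Throughout,

$$k_t:=\alpha b_t\ge\kappa>1\quad\text{for all }t,\qquad \delta:=1-1/\kappa. \tag{2.1}$$

The multiperiod AVaR-set $\mathcal P^\alpha$ consists of the *test measures* $\mathbb Q$ whose transition probabilities satisfy $q_{nm}\le1/k_t$ for $m\in\mathcal N_t$. In terms of losses, one step of the recursion is

$$A_t(x)=\max\Big\{\sum_{i=1}^{b_t}q_ix_i:\ 0\le q_i\le\frac1{k_t},\ \sum_iq_i=1\Big\}=\min_{\ell\in\mathbb R}\Big\{\ell+\frac1{k_t}\sum_{i=1}^{b_t}(x_i-\ell)^+\Big\}. \tag{2.2}$$

The risk-adjusted process of a value process $(X)$ is $R_n=X_n$ at terminal nodes and

$$R_n=\min\big(X_n,\,-A_{t+1}((-R_m)_{m\in\mathcal C(n)})\big),\qquad n\in\mathcal N_t,\ t<T.$$

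By backward induction, its value $R_0^{(X)}$ at the root is the minimum of $\mathbb E_{\mathbb Q}[X_\tau]$ over test measures $\mathbb Q$ and stopping times $\tau$ on the tree.

**Definition 2.1** (sampled losses). *Sampled losses are independent integrable random variables $Y=(Y_n)_{n\ne n_0}$ such that, for $n\in\mathcal N_t$, $Y_n$ is distributed as a variable $Y_{(t)}$ with mean $\mu_t$. Their accumulated risk and their process risk are*

$$S(Y)=\max_{\mathbb Q\in\mathcal P^\alpha}\sum_{n\ne n_0}\mathbb Q[n]\,Y_n,\qquad U(Y)=\max_{\mathbb Q\in\mathcal P^\alpha}\ \max_{1\le\tau\le T}\mathbb E_{\mathbb Q}[Y_\tau].$$

Thus $-S(Y)$ is the risk-adjusted final value of the negative sum of the losses along a path. Similarly, $-U(Y)=R_0^{(X)}$ for the process $X_n=-Y_n$, with the root value so large that it plays no role. The maximizing $\mathbb Q$ and $\tau$ may depend on the entire sample.

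For $n\in\mathcal N_t$ and $u\in\mathcal N_s$ with $n\preceq u$, put $w(n,u)=(k_{t+1}\cdots k_s)^{-1}$, with $w(n,n)=1$. Every test measure satisfies $\mathbb Q[u]\le\mathbb Q[n]\,w(n,u)$.

**Definition 2.2** (largest weighted loss). *For nonnegative sampled losses $Z$, set $Z_{n_0}=0$ and*

$$M_n=\max_{u\succeq n}w(n,u)Z_u,\qquad \varphi_t=\mathbf E[M_n]\ \ (n\in\mathcal N_t),\qquad \Phi(Z)=\sum_{t=0}^T\varphi_t .$$

The functional $\Phi$ involves only maxima of independent variables and no recursion in AVaR. We use the constants

$$c_1=\delta(1-\alpha),\qquad c=\frac{\delta(1-\alpha)^2}{3},\qquad C=\frac{8}{\alpha\delta}.$$

**Proposition 2.3** (expected risk on a sampled tree). *Assume* (2.1), *and let $Y$ be sampled losses.*

(i) *If $Y\ge0$, then $c_1\Phi(Y)\le\mathbf E[S(Y)]\le C\,\Phi(Y)$.*

(ii) *With $Z_n=(Y_n-\mu_t)^+$ for $n\in\mathcal N_t$,*
$$c\,\Phi(Z)\le\mathbf E[S(Y)]-\sum_{t=1}^T\mu_t\le C\,\Phi(Z).$$

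(iii) *With $\Psi=\min_{\ell\ge\mu_T}\{\ell-\mu_T+\Phi((Y-\ell)^+)\}$,*
$$\frac c2\,\Psi\le\mathbf E[U(Y)]-\mu_T\le C\,\Psi .$$

The constants do not depend on the horizon or on the distributions, and they depend on the branching only through $\kappa$.

## 3. Upper bound.

In this section, we prove the upper bound in Proposition 2.3(i). Each loss is charged to an ancestor at which its weighted size is typical, and the charges turn out to have light tails. The first lemma is standard (see [4, sect. 1.4]).

**Lemma 3.1** (large terms). *Let $\zeta_1,\dots,\zeta_N\ge0$ be independent and integrable, and let $\lambda\ge2\mathbf E[\max_i\zeta_i]$. Then $\sum_i\mathbf E[\zeta_i1_{\{\zeta_i>\lambda\}}]\le\lambda$.*

*Proof.* By Markov's inequality, $\mathbf P[\max_j\zeta_j\le\lambda]\ge1/2$. The events $\{\zeta_i>\lambda\ge\max_{j\ne i}\zeta_j\}$ are disjoint. Independence therefore gives $\mathbf E[\max_i\zeta_i]\ge\frac12\sum_i\mathbf E[\zeta_i1_{\{\zeta_i>\lambda\}}]$. ∎

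**Lemma 3.2** (light tails). *Let $(\eta_n)_{n\in\mathcal N_t}$ be independent copies of a bounded variable $\eta$, and let $\lambda>0$. Then*

$$\mathbf E\Big[\max_{\mathbb Q\in\mathcal P^\alpha}\sum_{n\in\mathcal N_t}\mathbb Q[n]\eta_n\Big]\le\lambda\log\mathbf E[e^{\eta/\lambda}]+\frac{\lambda}{\alpha\delta}.$$

*Proof.* By homogeneity, take $\lambda=1$. For $r>0$, write $e_r(V)=r^{-1}\log\mathbf E[e^{rV}]$. Consider one step $A$ with $b$ children and $k=\alpha b$, applied to independent copies of a bounded variable $V$. Choose $\ell=e_r(V)+r^{-1}\log(1/\alpha)$ in (2.2), so that $\mathbf E[e^{r(V-\ell)}]=\alpha$. Then

$$\mathbf E[e^{krA}]\le e^{kr\ell}\big(\mathbf E[e^{r(V-\ell)^+}]\big)^b\le e^{kr\ell}(1+\alpha)^b\le e^{kr\ell+k}.$$

Since $1+\log(1/\alpha)\le1/\alpha$, this gives $e_{kr}(A)\le e_r(V)+1/(\alpha r)$.

The maximum in the lemma is obtained by applying $A_t,\dots,A_1$ in turn, each time to independent, identically distributed arguments. Start with $r=1$. Each step multiplies $r$ by at least $\kappa$, so the added terms sum to at most $1/(\alpha\delta)$. Finally, $\mathbf E[V]\le e_r(V)$ by Jensen's inequality. ∎

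**Proposition 3.3.** *Nonnegative sampled losses $Z$ satisfy $\mathbf E[S(Z)]\le C\,\Phi(Z)$.*

*Proof.* Put $\lambda_t=2\varphi_t$. The proof has two steps.

*Step 1. We assign the charges.* For $n\in\mathcal N_t$ with $t<T$, let

$$\eta_n=\sum_{m\in\mathcal C(n)}\sum_{u\succeq m}w(n,u)Z_u\,1_{\{w(n,u)Z_u\le\lambda_t,\ w(m,u)Z_u>\lambda_{t+1}\}}.$$

Consider $u\in\mathcal N_s$ with path $n_0,\dots,n_s=u$, and take the largest $t\le s$ such that $w(n_t,u)Z_u\le\lambda_t$. There are three cases.

- If $t=s$, then $\mathbb Q[u]Z_u\le\mathbb Q[u]\lambda_s$.
- If $t<s$, then $\mathbb Q[u]Z_u\le\mathbb Q[n_t]\,w(n_t,u)Z_u$, and $w(n_t,u)Z_u$ is a term of $\eta_{n_t}$.
- If there is no such $t$, then $w(n_0,u)Z_u>\lambda_0$.

Hence, for every test measure,

$$\sum_u\mathbb Q[u]Z_u\le\sum_{s=1}^T\lambda_s+\sum_{t<T}\sum_{n\in\mathcal N_t}\mathbb Q[n]\eta_n+\sum_uw(n_0,u)Z_u1_{\{w(n_0,u)Z_u>\lambda_0\}}. \tag{3.1}$$

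*Step 2. We estimate the charges.* By Lemma 3.1, the last sum in (3.1) has expectation at most $\lambda_0$. The same lemma, applied to the subtree of each child of $n\in\mathcal N_t$, gives

$$\mathbf E[\eta_n]\le\frac{b_{t+1}}{k_{t+1}}\lambda_{t+1}=\frac{\lambda_{t+1}}\alpha .$$

If $\lambda_t=0$, then $\eta_n=0$. Otherwise, $\eta_n$ is a sum of independent terms in $[0,\lambda_t]$. The inequality $e^x\le1+(e-1)x$ on $[0,1]$ then yields

$$\lambda_t\log\mathbf E[e^{\eta_n/\lambda_t}]\le(e-1)\lambda_{t+1}/\alpha .$$

At a fixed time, the $\eta_n$ are independent and identically distributed. We maximize over $\mathbb Q$ separately for each time in (3.1) and apply Lemma 3.2:

$$\mathbf E[S(Z)]\le\Big(1+\frac{e-1}\alpha+\frac1{\alpha\delta}\Big)\sum_{t=0}^T\lambda_t\le\frac{8}{\alpha\delta}\Phi(Z).\qquad∎$$

## 4. Lower bound.

In this section, we construct one test measure that collects a fixed share of all the terms $\varphi_t$ simultaneously. We use Harris's inequality [8]: if $f$ and $g$ are coordinatewise nondecreasing functions of independent real random variables, one bounded and the other integrable, then $\mathbf E[fg]\ge\mathbf E[f]\,\mathbf E[g]$.

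**Lemma 4.1** (one-step premium). *If $V_1,\dots,V_{b_t}$ are independent copies of an integrable variable $V$, then*

$$\mathbf E[A_t(V_1,\dots,V_{b_t})]\ge\mathbf E[V]+\frac{1-\alpha}2\,\mathbf E[(V-\mathbf E[V])^+].$$

*Proof.* Let $I_i$ be the indicator of $\{V_i>\mathbf E[V]\}$, and let $\bar I$ be the average of the $I_i$. The weights $q_i=(1+(1-\alpha)(I_i-\bar I))/b_t$ are feasible in (2.2), because $2-\alpha\le1/\alpha$. They give the expected premium $(1-\alpha)(1-1/b_t)\mathbf E[(V-\mathbf E[V])^+]$, and $b_t\ge2$. ∎

**Lemma 4.2** (greedy test measure). *Let $Y$ be sampled losses, and let $Z_n=f_t(Y_n)$ be integrable for $n\in\mathcal N_t$, where each $f_t\ge0$ is nondecreasing. There are a test measure $\mathbb Q$ and a stopping time $1\le\tau\le T$, both depending on the sample, with the following properties, where $\sigma=\mathbf E\big[\mathbb Q[\tau=T]\big]$.*

(a) *$\mathbf E\big[\sum_n\mathbb Q[n]Z_n\big]\ge c_1\Phi(Z)$, and each $\mathbb Q[n]$ is nondecreasing in $Y_n$.*

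(b) *$\mathbf E\big[\mathbb E_{\mathbb Q}[Z_\tau]\big]\ge\sigma c_1\Phi(Z)$.*

(c) *If $Z_n>0$ implies $Y_n>\ell$ at every node, then*
$$\mathbf E\big[\mathbb E_{\mathbb Q}[\min(Y_\tau,\ell)]\big]\ge\ell-\sigma\,\mathbf E[(\ell-Y_{(T)})^+].$$

*Proof.* The proof has three steps.

*Step 1. We construct $\mathbb Q$ and $\tau$.* Order the children of each node. For $n\in\mathcal N_t$ with $t<T$, let $n^*$ be the first child with the largest value of $M$. Give $n^*$ the transition probability $1/k_{t+1}$, and give every other child the probability

$$\beta_t=\frac{1-1/k_{t+1}}{b_{t+1}-1}\in\Big[\frac{\delta}{b_{t+1}},\frac1{k_{t+1}}\Big].$$

Put $D_n=\sum_{m\in\mathcal C(n)}M_m-M_{n^*}$. Then

$$M_n=\max\Big(Z_n,\frac{M_{n^*}}{k_{t+1}}\Big),\qquad\sum_{m\in\mathcal C(n)}q_{nm}M_m=\frac{M_{n^*}}{k_{t+1}}+\beta_tD_n. \tag{4.1}$$

Call a nonterminal node $n$ a *record* if $Z_n>M_{n^*}/k_{t+1}$; the root is never a record. Let $\tau$ be the time of the first record on a path, or $T$ if there is none. Let $\chi_n$ be the indicator that no node $n'\preceq n$ is a record.

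By (4.1), $Z_n+\sum_mq_{nm}M_m-M_n\ge\beta_tD_n$ at every nonterminal node. At nodes that are not records, $\sum_mq_{nm}M_m-M_n=\beta_tD_n$. Multiply the first relation by $\mathbb Q[n]$ and the second by $\mathbb Q[n]\chi_n$, and sum over the nonterminal nodes. The sums telescope. Since $M=Z$ at records and at terminal nodes, we obtain

$$\sum_n\mathbb Q[n]Z_n\ge M_{n_0}+\sum_{t<T}\beta_t\sum_{n\in\mathcal N_t}\mathbb Q[n]D_n, \tag{4.2}$$

$$\mathbb E_{\mathbb Q}[Z_\tau]=M_{n_0}+\sum_{t<T}\beta_t\sum_{n\in\mathcal N_t}\mathbb Q[n]\chi_nD_n. \tag{4.3}$$

*Step 2. We check monotonicity.* Fix a nonterminal node $n$, and increase the samples strictly below it. For $n'\preceq n$, the value $M_{n'}$ does not decrease, while the values of $M$ at the siblings of $n'$ do not change. Hence the transition probability into $n'$ does not decrease. Also, $Z_{n'}$ is unchanged, so $n'$ cannot become a record.

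Thus $\mathbb Q[n]$ and $\mathbb Q[n]\chi_n$ are nondecreasing in these samples. So is $D_n$, which is the sum of all but the largest of the $M_m$ and depends on no other samples. Harris's inequality, conditionally on the other samples, gives

$$\mathbf E[\mathbb Q[n]D_n]\ge\mathbf E[\mathbb Q[n]]\,\mathbf E[D_n],\qquad\mathbf E[\mathbb Q[n]\chi_nD_n]\ge\mathbf E[\mathbb Q[n]\chi_n]\,\mathbf E[D_n]. \tag{4.4}$$

The same argument shows that every $\mathbb Q[u]$ is nondecreasing in $Y_u$. For a terminal node $u$ with parent $u^-$, it also shows that $\mathbb Q[u]\chi_{u^-}$ is nondecreasing in $Y_u$.

*Step 3. We take expectations.* For $n\in\mathcal N_t$, put $d_t=\beta_t\mathbf E[D_n]\ge0$. Since $M_{n^*}\le k_{t+1}M_n$,

$$d_t\ge\frac\delta{b_{t+1}}\mathbf E[D_n]\ge\delta(\varphi_{t+1}-\alpha\varphi_t).$$

Summing over $t$ gives $\varphi_0+\sum_{t<T}d_t\ge c_1\Phi(Z)$. Now (a) follows from (4.2) and (4.4). For (b), use (4.3) and (4.4), and note that

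$$\sum_{n\in\mathcal N_t}\mathbb Q[n]\chi_n=\mathbb Q[\tau>t]\ge\mathbb Q[\tau=T]\qquad\text{for }t<T.$$

In (c), every record $n$ has $Z_n>0$ and hence $Y_n>\ell$. Therefore

$$\mathbb E_{\mathbb Q}[\min(Y_\tau,\ell)]=\ell-\sum_{u\in\mathcal N_T}\mathbb Q[u]\chi_{u^-}(\ell-Y_u)^+ .$$

In each term, the weight is nondecreasing in $Y_u$ and the last factor is nonincreasing. Harris's inequality gives (c). ∎

*Proof* (Proposition 2.3). Part (i) is Proposition 3.3 together with Lemma 4.2(a).

For (ii), let $\Delta=\mathbf E[S(Y)]-\sum_t\mu_t$ and $z=\sum_t\mathbf E[(Y_{(t)}-\mu_t)^+]$. Monotonicity of $S$ gives $\Delta\le\mathbf E[S(Z)]\le C\Phi(Z)$. For the lower bound, use the measure of Lemma 4.2 and write $Y_n-\mu_t=Z_n-(\mu_t-Y_n)^+$. Harris's inequality bounds the expected contribution of the negative parts by $\sum_t\mathbf E[(\mu_t-Y_{(t)})^+]=z$. Hence

$$\Delta\ge c_1\Phi(Z)-z .$$

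On the other hand, we may choose the transition probabilities at each node from the samples at its children alone. Lemma 4.1 and independence then give $\Delta\ge\frac{1-\alpha}2z$. Eliminating $z$ yields $\Delta\ge c\,\Phi(Z)$.

For (iii), let $\Delta=\mathbf E[U(Y)]-\mu_T$ and $Z=(Y-\ell)^+$ with $\ell\ge\mu_T$. Since $U(Y)\le\ell+S(Z)$ and $C\ge1$, the upper bound follows from (i). Adding (b) and (c) of Lemma 4.2 gives

$$\Delta\ge(1-\sigma)(\ell-\mu_T)+\sigma\big(c_1\Phi(Z)-\mathbf E[(Y_{(T)}-\ell)^+]\big).$$

Lemma 4.1 at the last step, with $\tau=T$, gives $\mathbf E[(Y_{(T)}-\ell)^+]\le2\Delta/(1-\alpha)$. Hence $\Delta\ge\ell-\mu_T$ or $\Delta\ge c\,\Phi(Z)$.

The function $\ell\mapsto\Phi((Y-\ell)^+)$ is continuous, nonnegative, and nonincreasing. We can therefore choose $\ell$ with $\ell-\mu_T=\Phi(Z)$. This common value is at least $\Psi/2$, which completes the proof. ∎

## 5. Final values and cash flows.

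We now evaluate $\Phi$ for constant branching $b_t=b>1/\alpha$. Put $\kappa=k=\alpha b$ and $A=A_t$. By (1.1), $b=k^p$ and $1/\alpha=k^{p-1}$. In this section and the next, the constants in $\asymp$ depend only on $\alpha$ and on a lower bound for $k-1$, unless stated otherwise.

From here on, $Y$ is a single integrable loss with mean $\mu$ and tail $\bar F(x)=\mathbf P[Y>x]$. We consider three quantities.

- $W_T$ is the accumulated risk if the terminal nodes carry copies of $Y$ and all other losses are zero.
- $S_T$ is the accumulated risk if all nonroot nodes carry copies of $Y$.
- $U_T$ is the process risk if all nonroot nodes carry copies of $Y$.

Without sampling, the first two would equal $\mathrm{CVaR}^\alpha[Y]$ and $T\,\mathrm{CVaR}^\alpha[Y]$. We use repeatedly that, for $\pi_i\in[0,1]$,

$$\tfrac12\min\Big(1,\sum_i\pi_i\Big)\le1-\prod_i(1-\pi_i)\le\min\Big(1,\sum_i\pi_i\Big). \tag{5.1}$$

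**Proposition 5.1** (final value). *For all $T\ge1$,*

$$\mathbf E[W_T]-\mu\asymp\int_\mu^\infty\min\big(\bar F(x)^{1/p},\,\alpha^{-T}\bar F(x)\big)\,dx. \tag{5.2}$$

*If $\int_0^\infty\bar F(x)^{1/p}dx<\infty$, then $W_T$ converges in $L^1$ to a finite constant $\Lambda$, and $\Lambda-\mu\asymp\int_\mu^\infty\bar F(x)^{1/p}dx$. Otherwise, $W_T\to\infty$ in probability.*

*Proof.* For the terminal losses $Z=(Y-\mu)^+$, inequality (5.1) gives

$$\Phi(Z)\asymp\int_\mu^\infty\sum_{j=0}^T\min\big(k^{-j},\alpha^{-j}\bar F(x)\big)\,dx .$$

Fix $\pi=\bar F(x)>0$, and define $j_0\ge0$ by $b^{j_0}\pi=1$. Then $k^{-j_0}=\alpha^{-j_0}\pi=\pi^{1/p}$. The terms of the sum increase by the factor $1/\alpha$ up to $j_0$, and they decrease by the factor $1/k$ afterward. The sum therefore lies between $\alpha$ and $\frac1{1-\alpha}+\frac1\delta$ times $\min(\pi^{1/p},\alpha^{-T}\pi)$. Proposition 2.3(ii) gives (5.2).

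The variable $W_{T+1}$ is distributed as $A$ applied to independent copies of $W_T$. By Lemma 4.1,

$$\mathbf E[W_{T+1}]-\mathbf E[W_T]\ge\frac{1-\alpha}4\,\mathbf E\big|W_T-\mathbf E[W_T]\big| .$$

If the integral is finite, the means increase to a finite limit by (5.2), and convergence in $L^1$ follows. Otherwise, apply the finite case to $\min(Y,K)$. The resulting limits tend to infinity with $K$, and $W_T$ is monotone in the losses. ∎

The deterministic bound of [6, Prop. 6.2] covers every arrangement of a distribution on the tree. For $Y\ge0$, the corresponding quantity is $\mathrm{CVaR}^{\alpha^T}[Y]=\int_0^\infty\min(1,\alpha^{-T}\bar F)\,dx$. Formula (5.2) shows that for a sampled arrangement the cap $1$ is replaced by $\bar F^{1/p}$.

For cash flows, losses from all later stages compete in $M_n$. For a variable $Z\ge0$, let $Z_j^*$, $j\ge0$, be independent maxima of $b^j$ copies of $Z$, and put

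$$\nu_i(Z)=\mathbf E\Big[\max_{0\le j\le i}k^{-j}Z_j^*\Big],\qquad\nu_\infty(Z)=\lim_{i\to\infty}\nu_i(Z).$$

If all nonroot nodes carry copies of $Z$, then $\varphi_t=\nu_{T-t}$ for $t\ge1$ and $\varphi_0\le\nu_T$. Writing $\Phi_T(Z)$ for $\Phi$ in this case, we have

$$\frac T2\,\nu_{\lfloor T/2\rfloor}(Z)\le\Phi_T(Z)\le2T\nu_\infty(Z),\qquad\frac{\Phi_T(Z)}T\to\nu_\infty(Z). \tag{5.3}$$

**Lemma 5.2.** *For integrable $Z\ge0$, we have $\frac\alpha4\|Z\|_p\le\nu_\infty(Z)\le\frac2{1-\alpha}\|Z\|_p$.*

*Proof.* Assume that $Z$ is not a.s. zero. For $\lambda>0$, let

$$G(\lambda)=\sum_{j\ge0}b^j\,\mathbf E\big[k^{-j}Z1_{\{k^{-j}Z>\lambda\}}\big]=\mathbf E\Big[Z\sum_{j\ge0:\ k^j<Z/\lambda}\alpha^{-j}\Big].$$

On $\{Z>\lambda\}$, the inner sum lies between $\alpha$ and $1/(1-\alpha)$ times $(Z/\lambda)^{p-1}$.

We have $\nu_\infty\le\lambda+G(\lambda)$, and the choice $\lambda=\|Z\|_p$ gives the upper bound. If $\nu_\infty<\infty$, take $\lambda=2\nu_\infty$. Lemma 3.1 and monotone convergence give $G(\lambda)\le\lambda$. Hence $\mathbf E[Z^p]\le(1+1/\alpha)\lambda^p$, and so $\|Z\|_p\le2\lambda/\alpha$. ∎

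**Proposition 5.3** (cash flows). *The limit $\Gamma=\lim_T\mathbf E[S_T]/T=\sup_T\mathbf E[S_T]/T$ exists in $(-\infty,\infty]$, and*

$$\Gamma-\mu\asymp\|(Y-\mu)^+\|_p. \tag{5.4}$$

*If $\mathbf E[(Y^+)^p]<\infty$, then $S_T/T\to\Gamma$ in $L^1$. Otherwise, $S_T/T\to\infty$ in probability.*

*Proof.* Concatenate an optimal measure for the first $T$ stages with optimal measures on the remaining subtrees. By independence, $\mathbf E[S_{T+T'}]\ge\mathbf E[S_T]+\mathbf E[S_{T'}]$. Superadditivity gives the limit. Proposition 2.3(ii), (5.3), and Lemma 5.2 give (5.4).

The variable $S_{T+1}$ is distributed as $A$ applied to independent copies of $Y+S_T$, where $Y$ and $S_T$ are independent. Lemma 4.1 and Jensen's inequality yield

$$\mathbf E[S_{T+1}]-\mathbf E[S_T]-\mu\ge\frac{1-\alpha}4\,\mathbf E\big|S_T-\mathbf E[S_T]\big| .$$

If $\Gamma<\infty$, the left-hand side is $o(T)$, which proves convergence in $L^1$. The infinite case follows by truncation, as in Proposition 5.1. ∎

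The same criterion applies if the accumulated cash flow $X_t=-(Y_1+\dots+Y_t)$ is monitored at every time. Indeed, $-R_0^{(X)}$ lies between $S_T$ and the accumulated risk of $Y^+$.

For example, suppose that $\mathrm{CVaR}^\alpha[Y]\le0$ and $\mathbf E[(Y^+)^p]=\infty$. The exact risk-adjusted value of $(X)$ is zero for every horizon, so $(X)$ satisfies the constraint $R_0^{(X)}\ge0$ of the mean-risk problem in [6]. On the sampled tree, $R_0^{(X)}/T\to-\infty$ in probability.

## 6. Intermediate values.

In the previous section, sufficiently light tails preserved the order of the exact risk. In this section, we show that sampling inflates the risk of independent intermediate values even for Gaussian losses.

Without sampling, the process risk $u_T$ satisfies $u_1=\mathrm{CVaR}^\alpha[Y]$ and

$$u_{T+1}=\mathrm{CVaR}^\alpha[\max(Y,u_T)]=u_T+\frac1\alpha\mathbf E[(Y-u_T)^+]. \tag{6.1}$$

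The second equality holds because $\bar F(u_T)\le\alpha$. This difference equation gives $u_T\sim\sqrt{2\log T}$ for standard normal losses. For Pareto losses of index $a$, it gives that $u_T$ is of order $T^{1/a}$.

**Proposition 6.1** (intermediate values). *Let $Y$ be nonconstant, and let $\mathbf E[(Y^+)^a]<\infty$ for some $a>p$. For all sufficiently large $T$,*

$$\mathbf E[U_T]-\mu\asymp\min_{\ell\ge\mu}\big\{\ell-\mu+T\,\|(Y-\ell)^+\|_p\big\}. \tag{6.2}$$

*If $Y$ is standard normal, then $\mathbf E[U_T]\sim\sqrt{2p\log T}$ as $T\to\infty$.*

*Proof.* The proof has two steps.

*Step 1. We prove* (6.2). Let $Z=(Y-\ell)^+$ with $\ell\ge\mu$. By (5.3) and Lemma 5.2, $\Phi_T(Z)\le4T\|Z\|_p/(1-\alpha)$. Furthermore,

$$\nu_\infty(Z)-\nu_i(Z)\le\sum_{j>i}k^{-j}\mathbf E[Z_j^*]\le\|(Y-\mu)^+\|_a\sum_{j>i}(b^{1/a}/k)^j .$$

This is exponentially small in $i$, because $a>p$. Hence $\Phi_T(Z)\ge\frac{\alpha T}8\|Z\|_p-o(1)$, uniformly in $\ell$. The minimum in (6.2) is at least $\mathbf E[(Y-\mu)^+]>0$, so the term $o(1)$ can be absorbed. Proposition 2.3(iii) gives (6.2).

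*Step 2. We treat the normal case.* Let $\ell=\sqrt{2p'\log T}$ with a fixed $p'>0$. Then $\pi:=\bar F(\ell)=T^{-p'+o(1)}$ and $\|(Y-\ell)^+\|_p=T^{-p'/p+o(1)}$. If $p'>p$, then

$$\mathbf E[U_T]\le\ell+C\,\Phi_T((Y-\ell)^+)=\ell+o(1).$$

If $p'<p$, apply Lemma 4.2 to $Z=1_{\{Y>\ell\}}$. Take $j=\lfloor\log_b(1/\pi)\rfloor$, which is at most $T/2$ for large $T$. By (5.1), $k^{-j}\mathbf E[Z_j^*]\ge\frac\alpha2\pi^{1/p}$. Thus (5.3) gives

$$\Phi_T(Z)\ge\frac{\alpha T}4\pi^{1/p}=T^{1-p'/p+o(1)}.$$

Since $Z\le1$, Lemma 4.2(b) implies $\sigma\le1/(c_1\Phi_T(Z))$. Part (c) of that lemma then gives $\mathbf E[U_T]\ge\ell-o(1)$. Let $p'$ tend to $p$ from both sides. ∎

Hence, for every fixed $b>1/\alpha$, the sampled tree overstates the risk of Gaussian intermediate values by the asymptotic factor $\sqrt p$.

## 7. Number of children.

In this section, we return to the question of the introduction. Note that $a>p$ is equivalent to $b>\alpha^{-a/(a-1)}$.

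**Proposition 7.1** (Pareto losses). *Let $\bar F(x)=x^{-a}$ for $x\ge1$, where $a>1$, and fix $b>1/\alpha$. Then $\mathbf E[W_T]$, $\mathbf E[S_T]$, and $\mathbf E[U_T]$ have the orders given in the three rows of Table 1, with constants depending on $a$, $b$, and $\alpha$.*

*Proof.* Recall that $\theta=b^{1/a}/k$. The cases $\theta<1$, $\theta=1$, and $\theta>1$ correspond to $a>p$, $a=p$, and $a<p$. For a finite set $J$ of nonnegative integers and $x\ge1$, inequality (5.1) gives

$$\mathbf P\Big[\max_{j\in J}k^{-j}Y_j^*>x\Big]\asymp\min\Big(1,\ x^{-a}\sum_{j\in J}\theta^{aj}\Big).$$

If $J=\{j\}$, we use directly that $\mathbf E[Y_j^*]\asymp b^{j/a}$. If the sum is at least one, integration gives

$$\mathbf E\Big[\max_{j\in J}k^{-j}Y_j^*\Big]\asymp\Big(\sum_{j\in J}\theta^{aj}\Big)^{1/a}. \tag{7.1}$$

By Proposition 2.3(i),

$$\mathbf E[W_T]\asymp\sum_{j\le T}\theta^j,\qquad\mathbf E[S_T]\asymp\sum_{i\le T}\Big(\sum_{j\le i}\theta^{aj}\Big)^{1/a}.$$

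This proves the first two rows.

For the third row, first let $a>p$. Then $\|(Y-\ell)^+\|_p$ is a constant multiple of $\ell^{1-a/p}$ for $\ell\ge1$, and (6.2) gives the order $T^{p/a}$. If $a<p$, use $W_T\le U_T\le S_T$.

If $a=p$, the upper bound again follows from $U_T\le S_T$. For the lower bound, monotonicity in $\ell$ shows that

$$\Psi\ge\min\{T^2-\mu,\ \Phi_T((Y-T^2)^+)\}.$$

Apply (7.1) to the integers $j\in[T/4,T/2]$. Subtracting $T^2$ from the losses changes this maximum by at most $k^{-T/4}T^2$. By (5.3), $\Phi_T((Y-T^2)^+)$ is therefore at least of order $T^{1+1/a}$. Proposition 2.3(iii) completes the proof. ∎

Below the critical branching, the worst scenario again determines the order of the risk. Indeed, $W_T\ge k^{-T}\max_uY_u$, and both sides are of order $\theta^T$ in probability.

An uneven distribution of the children over the stages does not lower the required number of scenarios. For any branching that satisfies (2.1), Proposition 2.3(i) shows that the expected risk of a Pareto final loss is of order

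$$\sum_{t=0}^T\alpha^{t-T}(b_{t+1}\cdots b_T)^{1/a-1}.$$

The term $t=0$ forces at least a constant times $\alpha^{-Ta/(a-1)}$ scenarios if this risk is to stay bounded. The other terms impose the corresponding condition on every subtree.

As a final result, we determine when a large branching removes the bias for all horizons at once.

**Proposition 7.2** (uniform consistency). *Let $Y$ be integrable. Then*

$$\lim_{b\to\infty}\ \sup_{T\ge1}\Big|\frac{\mathbf E[S_T]}T-\mathrm{CVaR}^\alpha[Y]\Big|=0$$

*if and only if $\mathbf E[(Y^+)^a]<\infty$ for some $a>1$. Otherwise, the supremum is infinite for every $b>1/\alpha$.*

*Proof.* If no such moment is finite, Proposition 5.3 gives $\Gamma=\infty$ for every $b$.

Now let the moment of order $a>1$ be finite. By superadditivity, $\mathbf E[S_1]\le\mathbf E[S_T]/T\le\Gamma$. The variable $S_1$ is the CVaR of an empirical distribution. Since CVaR is Lipschitz in the Wasserstein distance of order one, $\mathbf E[S_1]\to\mathrm{CVaR}^\alpha[Y]$ as $b\to\infty$. It remains to bound $\Gamma$ from above.

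Suppose first that $|Y|\le K$. Each argument of $A$ has Lipschitz constant $1/k$. The Efron–Stein inequality [7] bounds the variance of a function of independent variables by half the sum of the mean squared changes under resampling of one variable. It gives

$$\mathrm{Var}[S_{T+1}]\le\frac{K^2+\mathrm{Var}[S_T]}{\alpha^2b}.$$

For $\alpha^2b>1$, it follows that $\mathrm{Var}[S_T]\le K^2/(\alpha^2b-1)$ for all $T$. By (2.2) and subadditivity of $A$,

$$\mathbf E[S_{T+1}]-\mathbf E[S_T]\le\mathrm{CVaR}^\alpha[Y]+\frac1\alpha\mathbf E[(S_T-\mathbf E[S_T])^+]\le\mathrm{CVaR}^\alpha[Y]+\frac{K}{\alpha\sqrt{\alpha^2b-1}} .$$

In general, $Y\le Y^K+(Y-K)^+$, where $Y^K$ is the projection of $Y$ onto $[-K,K]$. The limit $\Gamma$ is monotone and subadditive in the loss. For large $b$ we have $k\ge2$ and $p\le a$. Proposition 2.3(i), (5.3), and Lemma 5.2 then bound the contribution of $(Y-K)^+$ by $C'\|(Y-K)^+\|_a$, where $C'$ depends only on $\alpha$. Let first $b\to\infty$ and then $K\to\infty$. ∎

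## 8. Conclusion.

We determined the expected value of the time-consistent extensions of AVaR on conditionally sampled trees, up to constants that are uniform in the horizon and the distributions. More than $1/\alpha$ children exclude the literal worst case. For Pareto losses of index $a$, the correct order of the risk of final values and cash flows requires more than $\alpha^{-a/(a-1)}$ children. For independent Gaussian or Pareto intermediate values, every fixed branching leaves a distortion that persists over long horizons.

The effect comes from drawing new samples at every node. If all nodes of a stage share one sample, the accumulated risk is a sum of empirical CVaRs. Its expectation is then at most the exact risk, under a first moment only. Sharing samples is therefore a safeguard against the growth found here.

Our results concern a given sequence of stagewise independent losses, and the constants in Proposition 2.3 are not optimized. We have not treated general dependence between the stages, or the effect of optimizing decisions on the sampled tree.
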